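# Trim and Merge: A Direct Proof of the Hierarchy Theorem for the Transformation Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of Ronca's hierarchy theorem for the Transformation Logics. The flip-flop operator yields the star-free languages, each cyclic operator of a new prime order adds expressivity, and solvable groups fall short of the regular languages, which the prime operators capture exactly. The original proof invokes both directions of the Krohn–Rhodes theorem. We invoke neither. We decompose a finite operator by repeating one step, *trim and merge*, once for each subset of its domain. The induction does not branch, its base case is trivial, and it needs only the simple groups that divide the semigroup of the operator.

## 1 Introduction

We give a direct proof of the main expressivity theorem for the *Transformation Logics* of Ronca [2024]. These are temporal logics of the past whose operators can be built from finite semigroups. The theorem states that

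$$\mathcal L(\mathcal F)\sqsubset\mathcal L(\mathcal F,\mathcal C_2)\sqsubset\mathcal L(\mathcal F,\mathcal C_2,\mathcal C_3)\sqsubset\cdots\sqsubset\mathcal L(\mathcal F,\mathbf S)\sqsubset\mathcal L(\mathbf P).$$

Here $\mathcal F$ is the flip-flop, $\mathcal C_p$ counts modulo the prime $p$, $\mathbf S$ consists of the solvable group operators, and $\mathbf P$ consists of $\mathcal F$ and the simple group operators. The chain starts at the star-free languages and ends at the regular languages.

The hard part is to compute the prefix products $f_1\cdots f_t$ of a sequence of transformations, using only flip-flops and groups that divide the semigroup they generate. Ronca obtains this from the theorem of Krohn and Rhodes [1965]. We obtain it as follows. Let $Y$ be a largest set that may occur as the image of one of the maps.

- **Trim.** Restrict each map to the image of the previous one. If two consecutive maps still have image $Y$, then the second is a permutation of $Y$.
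- **Merge.** A block of maps with image $Y$ is now one map followed by permutations, so a group can evaluate it. Multiply the block into the map that follows it, leaving identities in its place.

Identities are skipped from then on. The image $Y$ has disappeared, and we move to the next subset.

**Example 1.** On $\{0,1,2\}$, let $a$ send $0,1,2$ to $1,2,2$, and let $b$ send them to $1,2,1$. Both maps have image $Y=\{1,2\}$.

| time | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| input | $a$ | $b$ | $b$ | $a$ | $a$ |
| trimmed | $a$ | $b\vert_Y$ | $b\vert_Y$ | $a\vert_Y$ | $a\vert_Y$ |
| merged | $\mathit{id}$ | $\mathit{id}$ | $\mathit{id}$ | $abba$ | $a\vert_Y$ |

The block at times 1–3 is $a$ followed by two swaps of $Y$. The two maps left after merging have image $\{2\}$.

**Summary of the contribution.** Our contribution is the argument above, given in full as Lemma 2. It proves the prime decomposition of finite operators with the same control on groups as the Krohn–Rhodes theorem. We complete it with short forms of two classical arguments, one splitting a group into simple groups and one showing that programs create no new simple groups. The hierarchy theorem follows, together with the other results of Section 4 of [Ronca, 2024]. Only elementary facts about finite groups, semigroups and automata are used without proof. We do not treat the complexity of evaluation.

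**Appendix.** All proofs are in the appendix. The central one is in Section A.3.

## 2 Preliminaries

Maps act on the right, so $fg$ means first $f$, then $g$. For a partial map $f$ on a set $X$, we write $\operatorname{dom} f$ for its domain, $\operatorname{im} f$ for its image, and $f|_Z$ for its restriction to $Z\cap\operatorname{dom}f$. The total identity map is $\mathit{id}$. Note that $\operatorname{im}(fg)\subseteq\operatorname{im}g$.

### 2.1 Formal Languages

Automata are finite, deterministic and complete. The semigroup of an automaton is generated by the transformations that its letters induce on the states. A language is *star-free* if it is obtained from finite languages by union, complement and concatenation. Inputs to programs are non-empty, so all statements on expressivity concern languages of non-empty words over alphabets $\Sigma=\mathbb B^m$, where $\mathbb B=\{0,1\}$.

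### 2.2 Semigroups and Groups

Groups are finite, and simple groups are non-trivial. A semigroup *divides* $S$ if it is a homomorphic image of a subsemigroup of $S$. Division is transitive. We write $\operatorname{Prime}(S)$ for the set of simple groups dividing $S$, up to isomorphism. This set is empty if all elements of $S$ are idempotent.

We use the following facts. Every element of a finite semigroup has an idempotent power. Subsemigroups of a finite group are subgroups. Solvability passes to subgroups and quotients. The solvable simple groups are the cyclic groups $C_p$ of prime order, and $A_5$ is simple and not solvable.

## 3 The Transformation Logics

We recall the definitions of [Ronca, 2024] for finite operators.

**Syntax.** A *finite operator* $\mathcal T=\langle X,T,\phi,\psi\rangle$ has a finite non-empty domain $X$, a set $T$ of transformations of $X$, and maps $\phi:\mathbb B^m\to T$ and $\psi:X\to\mathbb B^n$. A *program* is a finite set of *static*, *delay* and *transformation definitions*, of the respective forms

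$$p:=\alpha,\qquad p:=\mathcal D\,q,\qquad p_1,\dots,p_n:=\mathcal T(q_1,\dots,q_m\mid x_0).$$

Here $\alpha$ is a propositional formula, possibly constant, and $x_0\in X$. No variable is defined twice, and dependencies are acyclic. Undefined variables are *input variables*. The logic $\mathcal L(\mathbf T)$ consists of the programs whose transformation definitions use operators in $\mathbf T$.

**Semantics.** An input word gives values to the input variables at times $t=1,2,\dots$. A static definition is evaluated at the current time. A delay definition gives $p$ the previous value of $q$, and the value false at time 1. A transformation definition maintains an element $x_t=x_{t-1}f_t$, where $f_t$ is $\phi$ applied to the current values of $q_1,\dots,q_m$. Its head has value $\psi(x_t)$.

A *query* $(P,q)$ *recognises* the set of words at whose last position $q$ is true. The *expressivity* of a logic is the set of languages its queries recognise. We write $\sqsubseteq$ and $\sqsubset$ for inclusion and proper inclusion of expressivity. A program *captures* a definition if it has the same inputs and always gives the head variables the same values.

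**Operators.** The *flip-flop* $\mathcal F(a,b\mid x_0)$ stores and outputs one bit. The bit becomes 1 if $a$ holds, becomes 0 if $b\wedge\neg a$ holds, and is otherwise unchanged.

The *group operator* $\mathcal G$ of a group $G$ has domain $G$. Its transformations are the right multiplications, which we identify with the elements of $G$. Its map $\phi$ is surjective and its map $\psi$ is injective. The operator of $C_n$ is $\mathcal C_n$. The *word problem* of $\mathcal G$ is

$$W_{\mathcal G}=\{\sigma_1\cdots\sigma_\ell \mid \ell\ge1,\ \phi(\sigma_1)\cdots\phi(\sigma_\ell)=1\}.$$

It is recognised by applying $\mathcal G$ to distinct input variables and testing $x_t=x_0$ with a static definition.

The semigroup of an operator is the one generated by $T$. For an operator or an automaton, $\operatorname{Prime}$ refers to its semigroup. For a set of operators we take the union. In particular, $\operatorname{Prime}(\mathcal F)=\emptyset$.

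## 4 Expressivity Results

We first state that a finite operator can be rebuilt from flip-flops and its own simple groups.

**Theorem 1 (Decomposition).** *Let $\mathcal T$ be a finite operator and $\mathbf G$ a set of group operators with $\operatorname{Prime}(\mathcal T)\subseteq\operatorname{Prime}(\mathbf G)$. Every definition with operator $\mathcal T$ is captured by a program of $\mathcal L(\mathcal F,\mathbf G)$. If all transformations of $\mathcal T$ are bijections, a program of $\mathcal L(\mathbf G)$ suffices.*

In the other direction, combining operators produces no new simple group.

**Theorem 2 (Primality).** *Let $\mathbf T$ be a set of finite operators, and let $L$ be recognised by a query of $\mathcal L(\mathbf T)$. Then $L$ is accepted by an automaton $A$ with $\operatorname{Prime}(A)\subseteq\operatorname{Prime}(\mathbf T)$. If $L=W_{\mathcal G}$ for a group operator $\mathcal G$, then $\operatorname{Prime}(\mathcal G)\subseteq\operatorname{Prime}(\mathbf T)$.*

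Together, the two theorems reduce the comparison of logics to the comparison of sets of simple groups.

**Theorem 3 (Characterisation).** *Let $\mathbf G$ and $\mathbf H$ be sets of group operators.*

1. *A language is recognised in $\mathcal L(\mathcal F,\mathbf G)$ iff it is accepted by an automaton $A$ with $\operatorname{Prime}(A)\subseteq\operatorname{Prime}(\mathbf G)$.*
2. *Each of $\mathcal L(\mathcal F,\mathbf G)\sqsubseteq\mathcal L(\mathcal F,\mathbf H)$ and $\mathcal L(\mathbf G)\sqsubseteq\mathcal L(\mathbf H)$ is equivalent to $\operatorname{Prime}(\mathbf G)\subseteq\operatorname{Prime}(\mathbf H)$.*

The main theorem follows. It is Theorem 8 of [Ronca, 2024], with its two ends identified as in Theorems 2 and 3 of that paper.

**Theorem 4 (Hierarchy).** *Let $\mathbf S$ be the set of all solvable group operators, and let $\mathbf P$ consist of $\mathcal F$ and all simple group operators. Adding one prime order at a time,*

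$$\mathcal L(\mathcal F)\sqsubset\mathcal L(\mathcal F,\mathcal C_2)\sqsubset\mathcal L(\mathcal F,\mathcal C_2,\mathcal C_3)\sqsubset\cdots\sqsubset\mathcal L(\mathcal F,\mathbf S)\sqsubset\mathcal L(\mathbf P).$$

*The first logic recognises exactly the star-free languages, and the last exactly the regular languages.*

We also recover Theorems 1 and 4–7 and Corollary 1 of [Ronca, 2024].

**Corollary 1.**

1. *The logic of all finite operators recognises exactly the regular languages.*
2. *If a set $\mathbf G$ of group operators contains that of a non-trivial group, then $\mathcal L(\mathcal F)\sqsubset\mathcal L(\mathcal F,\mathbf G)$.*
3. *The flip-flop and the cyclic operators of prime order give the expressivity of $\mathcal L(\mathcal F,\mathbf S)$.*
4. *Distinct sets of cyclic operators of prime order give distinct expressivity, both with and without $\mathcal F$.*
5. *Adding $\mathcal C_2$ to $\mathcal F$ and the operator of $A_5$ does not increase expressivity.*

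## 5 Related Work

The logics and the hierarchy theorem are due to Ronca [2024], whose appendix derives versions of Theorems 1 and 2 from the Krohn–Rhodes theorem. Earlier, Baziramwabo, McKenzie and Thérien [1999] extended temporal logic with modular and group operators, and captured the solvable and the regular languages. We claim only the proof, and so the relevant comparison is with proofs of the Krohn–Rhodes theorem.

*Inductive proofs.* The closest short proof is that of Diekert, Kufleitner and Steinberg [2012]. It chooses a non-invertible element of a minimal generating set and recurses on two new transformation monoids, a submonoid and a local divisor. Constant maps are adjoined throughout, and the recursion ends at groups with constants, which are decomposed separately. Wilke [1999] treats the group-free case by a double induction on states and letters. Further elementary proofs are due to Meyer and Thompson [1969] and Ésik [2000].

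In Lemma 2 the domain and the monoid never change, no generators are chosen, and each step makes one recursive call. The cost is that we allow restrictions of maps. A domain $X$ takes $2^{|X|}$ steps, each using one group. The bound of Diekert et al. is exponential in the size of the monoid, which can be $|X|^{|X|}$.

*Holonomy proofs.* Bounds exponential in $|X|$ are known from the method of Zeiger [1967] and Eilenberg [1976]; see also Rhodes, Schilling and Silva [2020]. Eilenberg's construction orders subsets by reachability, tiles them by smaller subsets, and transports coordinates between equivalent subsets. Lemma 2 treats one subset at a time and compares subsets only by size, so it needs none of these constructions. There is also a short induction that tracks an unoccupied state, cf. [Kern, 2016]. It does not restrict the groups used, and so it does not give Theorem 1.

*Borrowed ideas.* Multiplying a block into the next letter goes back to the $V\cup T$ argument of Krohn and Rhodes [1965]. Passing to the image of a letter underlies Wilke's proof and local divisors. Groups of permutations of subsets come from the holonomy method. Storing an inverse in order to restart a group product is the standard treatment of permutation-reset automata. What we have not seen elsewhere is the use of trimming to make every block a group computation, which removes the second recursive call.

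The supporting arguments are classical. Lemma 1 is the usual coset construction, cf. Proposition 2.7 of Diekert et al. The proof of Theorem 2 condenses the usual proof that simple groups are prime. Appendix C follows the route of Meyer [1969] to the theorem of Schützenberger [1965].

## 6 Conclusions

The hierarchy of the Transformation Logics can be established without importing a decomposition theorem. The decomposition rests on the fact that a map from a subset of a finite set $Y$ onto $Y$ is a permutation. Trimming makes this fact applicable, and merging uses it to remove $Y$.

---

# Appendix

**Summary.** Part A shows how programs compute prefix products. Part B proves the results of Section 4 in order. Part C connects $\mathcal L(\mathcal F)$ with star-free expressions.

## A Preliminary Results

### A.1 Signals

Fix the input variables. A *signal* $v$ assigns to each input word and each time $t\ge1$ a value $v_t$ in a fixed finite set. It is *definable* in a logic if some program has, for each value $x$, a variable that is true exactly when $v_t=x$. The current input letter is definable. If the signals mentioned below are definable, then so are the following.

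- **(Function)** Any fixed function of the current values of finitely many signals. Take the union of their programs, with defined variables renamed apart, and add static definitions.
- **(Delay)** The signal $v_{t-1}$, with any prescribed value $v_0$. Delay each variable of $v$, and detect time 1 by delaying a variable that is always true.
- **(Store)** If $\mathcal F$ is available, the value $v_s$ at the latest time $s\le t$ at which a Boolean signal $b$ holds, with a prescribed default if there is no such time. For each value $x$, use a flip-flop that is set on $b\wedge(v=x)$ and reset on $b\wedge(v\ne x)$. It starts at 1 iff $x$ is the default.
- **(Group)** If the operator of $G$ is available, the *prefix product* $g_1\cdots g_t$ of a $G$-valued signal $g$. Encode $g_t$ by a preimage under $\phi$, start the operator at 1, and decode its output, using that $\psi$ is injective.

We use (Function) and (Delay) without mention.

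### A.2 Products in a Group

**Lemma 1.** *Let $G$ be a group and $\mathbf G$ a set of group operators with $\operatorname{Prime}(G)\subseteq\operatorname{Prime}(\mathbf G)$. In any logic with the operators $\mathbf G$, every definable $G$-valued signal $g$ has a definable prefix product.*

*Proof.* We use induction on $|G|$. The trivial group is immediate. If $G$ is simple, it is a quotient of a subgroup of an available group. Lift each $g_t$ to a fixed preimage, apply (Group), and map the result back.

Otherwise, take a normal subgroup $N$ with $1\ne N\ne G$. The induction hypothesis applies to $N$ and $G/N$. Fix coset representatives, and let $r_t$ represent the coset of $g_1\cdots g_t$, with $r_0=1$. The signal $r$ is definable by the hypothesis for $G/N$. Then $n_t=r_{t-1}g_tr_t^{-1}$ is a definable $N$-valued signal, and

$$g_1\cdots g_t=(n_1\cdots n_t)\,r_t.$$

The hypothesis for $N$ completes the proof. ∎

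### A.3 Trim and Merge

Let $S$ be a semigroup of transformations of a finite set $X$, and let

$$M=\{\,s|_Z \mid s\in S\cup\{\mathit{id}\},\ Z\subseteq X\,\}.$$

This is a monoid of partial maps, since a product of restrictions is a restriction of the product.

For $Y\subseteq X$, the elements of $M$ with domain and image $Y$ form a group $G_Y$ of permutations of $Y$. If $G_Y$ is non-trivial, it is the image of $\{s\in S\mid Ys=Y\}$ under restriction to $Y$. Hence $\operatorname{Prime}(G_Y)\subseteq\operatorname{Prime}(S)$.

**Lemma 2.** *Let $\mathbf G$ be a set of group operators with $\operatorname{Prime}(S)\subseteq\operatorname{Prime}(\mathbf G)$. In $\mathcal L(\mathcal F,\mathbf G)$, every definable $M$-valued signal $f$ has a definable prefix product.*

*Proof.* Call a time $t$ *active* if $f_t\neq\mathit{id}$. Its *predecessor* is the latest earlier active time, if there is one. List all subsets of $X$ as $Y_1,Y_2,\dots$ in order of non-decreasing size. Every initial segment of the list is closed under taking subsets.

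We prove the claim, by induction on $k$, for signals whose images at active times lie among $Y_1,\dots,Y_k$. For $k=0$ no time is active, and the product is $\mathit{id}$. Let $k>0$ and $Y=Y_k$.

**Trim.** If $t$ is active and has a predecessor $s$, let $a_t=f_t|_{\operatorname{im}f_s}$. Otherwise let $a_t=f_t$. The signal $a$ is definable by (Store). In the first case $f_1\cdots f_{t-1}=f_1\cdots f_s$ has its image inside $\operatorname{im}f_s$, so the restriction does not affect the product. Thus $a$ and $f$ have the same prefix products.

Call an active time $t$ *inner* if it has a predecessor $s$ and $\operatorname{im}a_s=\operatorname{im}a_t=Y$. Then

$$a_t\in G_Y\quad\text{for every inner time } t.\tag{1}$$

Indeed, $\operatorname{im}f_s$ contains $\operatorname{im}a_s=Y$ and is no larger than $Y$, so it equals $Y$. Hence $a_t$ maps a subset of $Y$ onto $Y$, and it is a permutation of $Y$.

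**Merge.** Define a new signal $f'$ and a buffer $u$ by $u_0=\mathit{id}$ and

$$(f'_t,\,u_t)=\begin{cases}(u_{t-1}a_t,\ \mathit{id})&\text{if $t$ is active and }\operatorname{im}a_t\ne Y,\\[2pt](\mathit{id},\ u_{t-1}a_t)&\text{otherwise.}\end{cases}$$

In both cases $u_{t-1}a_t=f'_tu_t$. Therefore

$$f_1\cdots f_t=a_1\cdots a_t=(f'_1\cdots f'_t)\,u_t.\tag{2}$$

If $f'_t\ne\mathit{id}$, we are in the first case. Then $\operatorname{im}a_t$ is among $Y_1,\dots,Y_{k-1}$, and so is its subset $\operatorname{im}f'_t$. It now suffices to show that $u$ is definable. For then $f'$ is definable, the induction hypothesis applies to it, and (2) proves the claim.

Let $g_t=a_t$ at inner times and $g_t=\mathit{id}|_Y$ at all other times. By (1) and Lemma 1, the product $p_t=g_1\cdots g_t\in G_Y$ is definable. Let $s\le t$ be the latest time that is active and not inner.

- If there is no such $s$, no time up to $t$ is active, and $u_t=\mathit{id}$.
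- If $\operatorname{im}a_s\ne Y$, the next active time cannot be inner. So $s$ is the latest active time up to $t$, and $u_t=u_s=\mathit{id}$.
- If $\operatorname{im}a_s=Y$, then $u_{s-1}=\mathit{id}$ because $s$ is not inner. All active times in $(s,t]$ are inner, so
$$u_t=a_s\,g_{s+1}\cdots g_t=a_s\,p_s^{-1}\,p_t.$$

The pair $(a_s,p_s)$ is available by (Store), with a special default value for the first case. Hence $u$ is definable. ∎

## B Proofs

### B.1 Proof of Theorem 1

The transformation $f_t=\phi(q_1,\dots,q_m)$ selected at time $t$ is a definable signal. The head of the definition has value $\psi(x_0f_1\cdots f_t)$, which is definable in $\mathcal L(\mathcal F,\mathbf G)$ by Lemma 2. If all transformations are bijections, they generate a group, and Lemma 1 gives definability in $\mathcal L(\mathbf G)$. ∎

### B.2 Proof of Theorem 2

*Proof idea.* The memory of a program is a tuple in which each coordinate is driven by the earlier ones. We lift a simple group to a smallest possible semigroup acting on these tuples, and find it in the first coordinate that moves.

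*Proof.* Let $(P,q)$ recognise $L$. Add a definition $q':=\mathcal D\,q$ with $q'$ fresh. List the delay and transformation definitions as $d_1,\dots,d_k$ so that each depends only on earlier ones, directly or through static definitions.

For a transformation definition $d_i$, let $X_i$ be the domain of its operator and $S_i$ its semigroup. For a delay definition, let $X_i=\mathbb B$ hold the latest value of its operand, initially 0, and let $S_i$ consist of the two constant maps.

The semantics gives an automaton $A$ on $X_1\times\dots\times X_k$. It accepts $L$ when the accepting states are those in which the stored value of $q$ is 1. By induction on $i$, the operands of $d_i$ are determined by the current letter and the previous values of the first $i-1$ coordinates. Consequently:

> (∗) A non-empty word acts on coordinate $i$ by an element of $S_i$ that depends only on the word and the starting values of the first $i-1$ coordinates.

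Let $G\in\operatorname{Prime}(A)$. Choose a smallest subsemigroup $H$ of the semigroup of $A$ that has a surjective homomorphism $h:H\to G$. If $e\in H$ is idempotent, then $h(e)=1$, so $eHe$ also maps onto $G$. By minimality $eHe=H$, so $e$ is the identity of $H$. Every element has an idempotent power, and hence $H$ is a group.

As $H$ is non-trivial, there are $s\in H$ and a state $c'$ with $c's\ne c'e$. The state $c=c'e$ is then fixed by $e$ and moved by $s$. Let $i$ be the first coordinate of $c$ that is changed by some element of $H$.

For $s\in H$, let $\rho(s)\in S_i$ be its action on coordinate $i$ when the earlier coordinates start at $c_1,\dots,c_{i-1}$. All of $H$ fixes these values, so $\rho$ is a homomorphism by (∗). Its kernel $K$ is a proper normal subgroup of $H$, because $\rho(e)$ fixes $c_i$ and some $\rho(s)$ does not.

By minimality $h(K)\ne G$, and by simplicity $h(K)=1$. So $G$ is a quotient of $H/K\cong\rho(H)\subseteq S_i$. Constant maps are idempotent, so $d_i$ is not a delay definition. Thus $G\in\operatorname{Prime}(\mathbf T)$.

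For the second claim, let $L=W_{\mathcal G}$, and extend $\phi$ multiplicatively to words. Suppose that non-empty words $u$ and $v$ induce the same transformation of $A$. Choose a letter $\sigma$ with $\phi(\sigma)=\phi(u)^{-1}$. Then $u\sigma\in L$, so $v\sigma\in L$, and so $\phi(v)=\phi(u)$. Hence $\phi$ induces a homomorphism from the semigroup of $A$ onto the group of $\mathcal G$. This gives $\operatorname{Prime}(\mathcal G)\subseteq\operatorname{Prime}(A)\subseteq\operatorname{Prime}(\mathbf T)$. ∎

### B.3 Proof of Theorem 3

For item 1, one direction is Theorem 2, since $\operatorname{Prime}(\mathcal F)=\emptyset$. For the other, let $f_t$ be the transformation of $A$ induced by the $t$-th letter. Acceptance is a function of $f_1\cdots f_t$, which is definable by Lemma 2.

For item 2, suppose that $\operatorname{Prime}(\mathbf G)\subseteq\operatorname{Prime}(\mathbf H)$. By Theorem 1, each definition with an operator in $\mathbf G$ can be replaced by a program of $\mathcal L(\mathbf H)$ with fresh auxiliary variables. This gives both inclusions of expressivity. Conversely, under either inclusion, $W_{\mathcal G}$ is recognised in $\mathcal L(\mathcal F,\mathbf H)$ for every $\mathcal G\in\mathbf G$. Theorem 2 then gives $\operatorname{Prime}(\mathcal G)\subseteq\operatorname{Prime}(\mathbf H)$. ∎

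### B.4 Proof of Theorem 4

The sets of simple groups associated with the logics in the chain are

$$\emptyset\subsetneq\{C_2\}\subsetneq\{C_2,C_3\}\subsetneq\cdots\subsetneq\{C_p\mid p\text{ prime}\}\subsetneq\{\text{all simple groups}\}.$$

The last inclusion is proper because of $A_5$. The hierarchy follows from Theorem 3(2).

By Theorem 3(1), $\mathcal L(\mathbf P)$ recognises exactly the regular languages, and $\mathcal L(\mathcal F)$ recognises exactly the languages of automata $A$ with $\operatorname{Prime}(A)=\emptyset$. The latter are the star-free languages, as we verify in Part C. ∎

### B.5 Proof of Corollary 1

Item 1 follows from Theorems 2 and 4. The other items are instances of Theorem 3(2). For item 2, every non-trivial group has a simple quotient. For items 3 and 4, $\operatorname{Prime}(\mathcal C_p)=\{C_p\}$, and $\operatorname{Prime}(\mathbf S)$ consists of all these groups. For item 5, $C_2$ is a subgroup of $A_5$. ∎

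## C Star-Free Expressions

We include these routine checks so that Theorem 4 does not depend on Schützenberger's theorem. Complements are taken in $\Sigma^*$.

**From expressions to programs.** Every star-free $L$ has a number $N$ such that, for all words $u,v,w$,

$$uw^Nv\in L\iff uw^{N+1}v\in L.$$

For a finite language, take $N$ larger than the length of its words. Boolean operations preserve the property, with the maximum of the numbers. For a concatenation, $N_1+N_2+1$ works: a cut splits at most one copy of $w$, so one side retains enough copies to add or remove one.

The semigroup of the minimal automaton of $L$ therefore satisfies $s^N=s^{N+1}$. So does every group dividing it, and such a group is trivial. If $L\subseteq\Sigma^+$, then $L$ is recognised in $\mathcal L(\mathcal F)$ by Theorem 3(1).

**From programs to expressions.** Star-free languages are closed under the quotients $u^{-1}B=\{v\mid uv\in B\}$ and $Bv^{-1}=\{u\mid uv\in B\}$. This follows by induction on expressions, using for a letter $\sigma$ the identity

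$$\sigma^{-1}(KK')=(\sigma^{-1}K)K'\cup(K\cap\{\varepsilon\})(\sigma^{-1}K')$$

and its mirror image. A star-free $B$ is regular, so it has finitely many quotients on each side. For each left quotient $R$ of $B$, the following set is therefore star-free:

$$U_R=\{u\mid u^{-1}B=R\}=\bigcap_{v\in R}Bv^{-1}\ \cap\ \bigcap_{v\notin R}\overline{Bv^{-1}}.$$

Take a program of $\mathcal L(\mathcal F)$, and let $L_p$ be the language recognised by its variable $p$. We show that $L_p$ is star-free by induction along the dependencies. An input variable gives $\Sigma^*\Gamma$ for some $\Gamma\subseteq\Sigma$. A static definition gives a Boolean combination within $\Sigma^+$. The definition $p:=\mathcal D\,q$ gives $L_q\Sigma$.

Finally, let $p:=\mathcal F(a,b\mid x_0)$. Put $B=L_b$, and let $E$ be $L_a$, with $\varepsilon$ added if $x_0=1$. A non-empty word lies in $L_p$ iff it has a prefix in $E$ and no longer prefix in $B$. Hence

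$$L_p=\Sigma^+\cap\bigcup_R\,(E\cap U_R)\cdot\overline{(R\setminus\{\varepsilon\})\,\Sigma^*},$$

where $R$ ranges over the left quotients of $B$. This language is star-free. ∎
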